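# Consistency of Kernel Path Integral Control by Comparison of Regularised Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the kernel estimator of Rawlik, Toussaint and Vijayakumar for path integral control is consistent in the norm of its reproducing kernel Hilbert space. The original argument imports a convergence theorem for conditional embedding operators. We instead evaluate the least squares objective of each time step at two functions and expand a square, using the variance of one sample mean as the only statistical input. The proof allows a wider range of regularisation parameters than the original. A small change also removes the Hilbert–Schmidt assumption, which can fail even for a free particle with a Gaussian kernel.

## 1 Introduction

For stochastic control problems of path integral form [2], the optimal cost is a logarithmic transform of a function $\Psi$ which obeys a linear backward recursion. Rawlik, Toussaint and Vijayakumar [1] estimate this recursion in a *reproducing kernel Hilbert space* (RKHS) from $m$ sampled transitions, using a regularisation parameter $\epsilon$. Their main theorem [1, Theorem 2] states that, under a Hilbert–Schmidt assumption, the RKHS norm of the error tends to zero in probability when $\epsilon\to0$ and $m\epsilon^3\to\infty$. Here we prove this theorem directly, requiring only $\epsilon\to0$ and $m\epsilon^2\to\infty$.

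The argument in [1] rests on the theorem of Song, Gretton and Guestrin [3] that empirical conditional embedding operators converge. The shortest earlier route known to us obtains this convergence by the method of Smale and Zhou [4], extended to embeddings in [5, Theorem 2], and then propagates the error through time. It introduces a regularised population operator, bounds its bias by spectral calculus, and controls the sampling error through a random regularised inverse. We need none of these three steps. The elementary analysis of ridge regression in [6] treats prediction error for a fixed response, whereas here the norm is stronger and the responses themselves depend on the sample.

Our ingredients have a long history. Comparing a penalised objective at its minimiser and at the true solution, then expanding the squared distance, is the classical variational argument for Tikhonov regularisation [7, 8]. Stochastic versions appear in [9, Chapter 7] and, closest to our use, in Lê [10], who treats a different estimator of a single conditional expectation. The regression view of embeddings is from [11], and bounding squared losses through covariance errors is standard, see e.g. [12]. Our contribution is to apply these ideas to the loss as *one quadratic form in two consecutive iterates*. A single inequality then gives both the accuracy of each step and the stability of the recursion, even when all steps share one sample.

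## 2 Path Integral Control

We recall only what is needed and refer to [1, 2] for the control theory. The state follows
$$dx=F(x,t)\,dt+B(x,t)(u\,dt+d\xi),$$
with a running state cost $c$, a terminal cost $c_T$ and a quadratic control cost. When the control cost is matched to the noise covariance through a constant $\lambda>0$, the optimal cost is $-\lambda\log\Psi$.

On a fixed time grid $t_0<\dots<t_n$, the functions $\Psi_i=\Psi(\cdot,t_i)$ satisfy $\Psi_n=e^{-c_T/\lambda}$ and
$$\Psi_i=P_i\Psi_{i+1},\qquad (P_ih)(x)=\mathbb E\big[\Phi_i(x,X')\,h(X')\mid X=x\big].\tag{1}$$
Here $(X,X')$ is an uncontrolled transition from $t_i$ to $t_{i+1}$. The weight $\Phi_i(x,x')$ is the expectation of $\exp(-\lambda^{-1}\int c\,dt)$ over that interval, given the two end points. The rest of the paper uses only (1).

## 3 Embedding of the Recursion

We now state the assumptions and the estimator of [1], and extract one inequality from each. As in [13], to which [1] refers for technical conditions, kernels are measurable and Hilbert spaces separable.

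### 3.1 The Analytical Step

Let $\psi$ be a kernel on states, with RKHS $\mathcal H$ and norm $\|\cdot\|$. Let $\phi$ be a kernel on pairs of states, with RKHS $\mathcal H^\phi$, and let $\mathcal H^w$ be the RKHS of the product kernel
$$w\big((x,x'),(y,y')\big)=\phi\big((x,x'),(y,y')\big)\,\psi(x',y').$$
For $\Phi\in\mathcal H^\phi$ and $h\in\mathcal H$, the function $\Phi h:(x,x')\mapsto\Phi(x,x')h(x')$ lies in $\mathcal H^w$ and has norm at most $\|\Phi\|_{\mathcal H^\phi}\|h\|$ [14].

Fix a step $i$, draw $X$ from a prior $\mu$, and put $Z=(X,X')$. The covariance operators are
$$\mathcal C=\mathbb E[\psi(\cdot,X)\otimes\psi(\cdot,X)],\qquad \mathcal C_{ZX}=\mathbb E[w(\cdot,Z)\otimes\psi(\cdot,X)].$$
For $e\in\mathcal H$ we write $\|e\|_\mu^2=\mathbb E[e(X)^2]=\|\mathcal C^{1/2}e\|^2$. The hypotheses of [1, Theorem 2] are the following, at each step.

- **(A1)** The kernels take values in $[0,1]$, all $\Psi_i$ lie in $\mathcal H$, and all $\Phi_i$ lie in $\mathcal H^\phi$.
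- **(A2)** The operator $\mathcal U=\mathcal C_{ZX}\mathcal C^{-1}$ is the conditional embedding: $\langle q,\mathcal U\psi(\cdot,x)\rangle=\mathbb E[q(x,X')\mid X=x]$ for all $x$ and all $q\in\mathcal H^w$.
- **(A3)** The operator $\mathcal A=\mathcal C_{ZX}\mathcal C^{-3/2}$ is Hilbert–Schmidt.

Products with inverse powers are, as usual, extended by continuity, and by zero on $\ker\mathcal C$. Thus $\mathcal U=\mathcal A\mathcal C^{1/2}$.

Put $b=\|\Phi_i\|_{\mathcal H^\phi}$ and $a=b\|\mathcal A\|_{\mathrm{op}}$. By (A1), $|\Phi_i|\le b$ and $\|e\|_\mu\le\|e\|$. By (A2), $P_ih=\mathcal U^*(\Phi_ih)\in\mathcal H$. Hence
$$|\langle P_ih,e\rangle|=|\langle\Phi_ih,\mathcal A\mathcal C^{1/2}e\rangle|\le a\,\|h\|\,\|e\|_\mu\qquad\text{for all }h,e\in\mathcal H.\tag{2}$$
Taking $e=P_ih$ gives $\|P_ih\|\le a\|h\|$. We make no other use of (A2) and (A3).

### 3.2 The Finite Sample Step

Let $(x_j,x_j')$, $j=1,\dots,m$, be independent copies of $(X,X')$. The samples of different time steps may be dependent, and may in particular be the same sample. The recursion starts from $\bar\Psi_n=\Psi_n$, or from any consistent estimate of it. The estimator [1, eq. (18)] is
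$$\bar\Psi_i=\sum_j\alpha_j\psi(\cdot,x_j),\qquad \alpha=(G+\epsilon mI)^{-1}y,\qquad y_j=\Phi_i(x_j,x_j')\,\bar\Psi_{i+1}(x_j'),\tag{3}$$
where $G_{jk}=\psi(x_j,x_k)$.

For $(f,h)\in\mathcal H\oplus\mathcal H$ define the risk and the empirical risk
$$L(f,h)=\mathbb E\big[(f(X)-\Phi_i(X,X')h(X'))^2\big],\qquad \hat L(f,h)=\frac1m\sum_j\big(f(x_j)-\Phi_i(x_j,x_j')h(x_j')\big)^2.$$
The expectation in $L$, like that in $\|\cdot\|_\mu$, is always over a fresh transition with the functions held fixed.

Formula (3) is kernel ridge regression. Indeed, it gives $\bar\Psi_i(x_j)-y_j=-\epsilon m\alpha_j$, so that
$$\frac1m\sum_j\big(\bar\Psi_i(x_j)-y_j\big)\psi(\cdot,x_j)+\epsilon\bar\Psi_i=0.$$
This says that the convex function $f\mapsto\hat L(f,\bar\Psi_{i+1})+\epsilon\|f\|^2$ has zero gradient at $\bar\Psi_i$. Therefore
$$\hat L(\bar\Psi_i,\bar\Psi_{i+1})+\epsilon\|\bar\Psi_i\|^2\le\hat L(g,\bar\Psi_{i+1})+\epsilon\|g\|^2\qquad\text{for all }g\in\mathcal H.\tag{4}$$

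## 4 Consistency

### 4.1 Comparison of Risks

Inequalities (2) and (4) imply that the estimator is consistent (Theorem 1 in Appendix A.1). The reason is that $\hat L-L$ is a quadratic form of size $m^{-1/2}$, while the penalty has the much larger size $\epsilon$. Take for $g$ in (4) the exact update $P_i\bar\Psi_{i+1}$ of the previous estimate. Then $\bar\Psi_i$ must be close to $g$ in $L^2(\mu)$, and its RKHS norm can barely exceed that of $g$. By (2), the first fact makes $\bar\Psi_i-g$ almost orthogonal to $g$. By Pythagoras, the second then forces $\bar\Psi_i-g$ to be small.

The same comparison keeps the iterates bounded. For this purpose [1] asserts that kernels with values in $[0,1]$ give an empirical embedding of norm at most one. That assertion is false in general (Appendix A.3), although the argument of [1] can be repaired by a further appeal to [3].

### 4.2 Weaker Assumptions

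For the near orthogonality it is enough that $\Psi_i$ can be approximated from the range of $\mathcal C$. This is automatic for a continuous kernel and a prior of full support. In that case (A2) and (A3) can be replaced by boundedness of $P_i$ on $\mathcal H$ (Theorem 2 in Appendix A.2). The gain is real, since (A3) forces $P_i$ to be compact and so excludes a free particle on the line with a Gaussian kernel (Appendix A.3).

## 5 Conclusion

Consistency of the estimator of [1] follows from its minimising property and one variance computation, without proving that any empirical embedding operator converges. Although [1, Theorem 2] claims no rate, our proof also recovers the rate of the lemma on which that theorem relies. With the best choice of $\epsilon$ this is $m^{-1/8}$. The operator analysis of [5] gives the faster rate $m^{-1/6}$ for the embedding, and remains preferable when rates are the aim. Like [1, Theorem 2], our results concern the basic estimator (3) on a fixed time grid.

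## A Proofs and Derivations

### A.1 Convergence of Estimates

**Theorem 1.** *Assume (A1)–(A3). Let $m\to\infty$ with $\epsilon\to0$ and $m\epsilon^2\to\infty$, and let $\|\bar\Psi_n-\Psi_n\|\to0$ in probability. Then $\|\bar\Psi_i-\Psi_i\|\to0$ in probability for every $i$.*

*Proof.* We use backward induction. Suppose the claim holds at $i+1$, and write
$$h=\bar\Psi_{i+1},\qquad f=\bar\Psi_i,\qquad g=P_ih.$$
Then $\|g-\Psi_i\|\le a\|h-\Psi_{i+1}\|\to0$ in probability. So $\|g\|$ and $\|h\|$ are bounded in probability, and it suffices to show that $\|f-g\|\to0$ in probability.

*Sampling error.* In $\mathcal H\oplus\mathcal H$ let
$$v=\big(\psi(\cdot,X),\,-\Phi_i(X,X')\,\psi(\cdot,X')\big),$$
and let $v_1,\dots,v_m$ be its values on the sample. For $u\in\mathcal H\oplus\mathcal H$, the risks $L(u)$ and $\hat L(u)$ are the mean and the sample mean of $\langle u,v\rangle^2=\langle u\otimes u,v\otimes v\rangle$. Cauchy–Schwarz in the Hilbert tensor product gives
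$$|\hat L(u)-L(u)|\le\delta\|u\|^2,\qquad \delta=\Big\|\frac1m\sum_jv_j\otimes v_j-\mathbb E[v\otimes v]\Big\|.\tag{5}$$
This holds for all $u$ at once, so $u$ may depend on the data. By independence, $\mathbb E\delta^2\le\mathbb E\|v\|^4/m\le(1+b^2)^2/m$. Hence $\delta/\epsilon\to0$ in probability.

*Comparison.* Since $g(X)$ is the conditional mean of $\Phi_i(X,X')h(X')$ given $X$, we have $L(f,h)-L(g,h)=\|f-g\|_\mu^2$. Replace $\hat L$ by $L$ on both sides of (4), at the cost given by (5), and divide by $\epsilon$:
$$\|f\|^2-\|g\|^2+\frac1\epsilon\|f-g\|_\mu^2\;\le\;\frac\delta\epsilon\big(\|f\|^2+\|g\|^2+2\|h\|^2\big)\;=:\;R.\tag{6}$$
On the event $\delta/\epsilon\le\frac12$, whose probability tends to one, this gives $\|f\|^2\le3\|g\|^2+2\|h\|^2$. So $\|f\|$ is also bounded in probability, and $R\to0$ in probability.

*Expanding the square.* By (2), the inequality $2st\le s^2/\epsilon+\epsilon t^2$, and (6),
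$$\begin{aligned}\|f-g\|^2&=\|f\|^2-\|g\|^2-2\langle g,f-g\rangle\\&\le\|f\|^2-\|g\|^2+\frac1\epsilon\|f-g\|_\mu^2+\epsilon a^2\|h\|^2\;\le\;R+\epsilon a^2\|h\|^2.\end{aligned}\tag{7}$$
The right side tends to zero in probability. ∎

Since $\epsilon\to0$ and $m\epsilon^3\to\infty$ imply $m\epsilon^2\to\infty$, Theorem 1 contains [1, Theorem 2].

The proof also shows that $R=O_P(\epsilon^{-1}m^{-1/2})$. If $\bar\Psi_n=\Psi_n$, then (7) and $\|\bar\Psi_i-\Psi_i\|\le\|f-g\|+a\|\bar\Psi_{i+1}-\Psi_{i+1}\|$ yield
$$\|\bar\Psi_i-\Psi_i\|=O_P\big(\epsilon^{1/2}+\epsilon^{-1/2}m^{-1/4}\big).$$
The second term is the geometric mean of $\epsilon^{1/2}$ and $\epsilon^{-3/2}m^{-1/2}$. The error is therefore $O_P(\epsilon^{1/2}+\epsilon^{-3/2}m^{-1/2})$, the rate in [1, Lemma 3].

### A.2 Convergence without the Hilbert–Schmidt Assumption

**Theorem 2.** *Theorem 1 remains true if (A1)–(A3) are replaced by the following conditions: $\psi(x,x)\le1$ for all $x$; $\Psi_n\in\mathcal H$; and for each $i<n$, the function $\Phi_i$ is bounded, $P_i$ is a bounded operator on $\mathcal H$, and $\Psi_i$ lies in the closure of the range of $\mathcal C$. The last condition holds whenever $\psi$ is continuous and $\mu$ has full support.*

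*Proof.* With $a=\|P_i\|_{\mathrm{op}}$ and $b=\sup|\Phi_i|$, the previous proof is unchanged up to the conclusion that $R\to0$. Given $\eta>0$, choose $s\in\mathcal H$ with $\|\Psi_i-\mathcal Cs\|\le\eta$, and put $e=f-g$. Since $|\langle\mathcal Cs,e\rangle|\le\|s\|_\mu\|e\|_\mu$,
$$2|\langle g,e\rangle|\le\frac1\epsilon\|e\|_\mu^2+\epsilon\|s\|_\mu^2+2\|g-\mathcal Cs\|^2+\frac12\|e\|^2.$$
Insert this in the first line of (7), and use (6) and $g\to\Psi_i$:
$$\tfrac12\|e\|^2\le R+\epsilon\|s\|_\mu^2+2\|g-\mathcal Cs\|^2\le2\eta^2+o_P(1).$$
As $\eta$ is arbitrary, $\|e\|\to0$ in probability.

If $\psi$ is continuous and $\mu$ has full support, any element of $\ker\mathcal C$ is a continuous function vanishing $\mu$-almost everywhere, hence zero. The self-adjoint operator $\mathcal C$ then has dense range. ∎

### A.3 Auxiliary Results

The two examples below support the remarks in Section 4. Neither is used in the proofs.

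**The empirical embedding need not be a contraction.** Take $\phi\equiv1$, a Gaussian kernel $\psi$, and two transitions with the same end point $x_1'=x_2'=z$. Put $\rho=\psi(x_1,x_2)$. The adjoint of the empirical embedding sends the unit vector $(x,x')\mapsto\psi(x',z)$ of $\mathcal H^w$ to the function (3) with $y=(1,1)$, namely
$$\frac{\psi(\cdot,x_1)+\psi(\cdot,x_2)}{1+\rho+2\epsilon}.$$
Its norm is $\sqrt{2+2\rho}/(1+\rho+2\epsilon)$, which is close to $\sqrt2$ for small $\rho$ and $\epsilon$. By continuity, the norm also exceeds one for all nearby samples.

**A problem covered by Theorem 2 but not by (A1)–(A3).** Take $dx=u\,dt+d\xi$ on $\mathbb R$, with no running state cost and terminal cost $\omega(x-x_*)^2$, where $\omega>0$. This is the double slit problem of [1] without the obstacle. Let $\mu$ be Gaussian and $\psi(x,y)=e^{-\omega(x-y)^2/\lambda}$.

Then $\Phi_i\equiv1$ and $\Psi_n=\psi(\cdot,x_*)\in\mathcal H$. The operator $P_i$ is an average of translations, each an isometry of $\mathcal H$. So $\|P_i\|_{\mathrm{op}}\le1$ and Theorem 2 applies.

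On the other hand, $\psi(\cdot,y)$ tends weakly to zero as $y\to\infty$, while $\|P_i\psi(\cdot,y)\|$ is a positive constant by translation invariance. Thus $P_i$ is not compact. Under (A1)–(A3) it would equal the Hilbert–Schmidt operator $h\mapsto\mathcal C^{1/2}\mathcal A^*(\Phi_ih)$, so those assumptions fail for every choice of $\phi$.
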